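# When is the best case of the distribution-free newsboy problem concave?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the risk-neutral newsboy problem in which the bounded support, the mean and finitely many other moments of demand are known. The worst-case expected profit is always concave in the order quantity. We ask when the best-case expected profit is concave for every support and all feasible moment values. For moments of arbitrary real orders of a positive demand, this holds if and only if neighbouring orders, including 0 and 1, differ by at most one. For central moments of integer orders, it holds if and only if no order is skipped. If the mean and $E[g(X)]$ are known, with $g$ smooth and $g''>0$, it holds if and only if $g$ is matrix convex of order two. In the concave cases the best-case order quantity obeys a critical fractile rule.

*Keywords:* Inventory; Newsboy problem; Best-case order quantity; Increasing concave order; Fractional moments; Matrix convexity

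## 1. Introduction

A newsboy buys $q$ items at unit cost $c$, sells them at price $p$ against a random demand $X$, and salvages the rest at unit value $s$, where $p>c>s$. If the distribution of $X$ is known, the expected profit is concave in $q$ and is maximized at the quantile of order $r=(p-c)/(p-s)$.

Scarf [12] maximized the worst-case expected profit when only the mean and variance are known; see also [2]. Das et al. [1] replaced the variance by a moment of real order $\alpha>1$. Kamburowski found both the worst-case and best-case order quantities for a given support, mean and variance [6], and then for non-skewed, symmetric, and symmetric unimodal demands [7].

The approach of [6,7] uses a conditional statement. If the sharp upper bound $U(q)$ on expected sales is concave, then it is the expected sales function of a single distribution, and the best-case order quantity is the $r$-quantile of that distribution. For the lower bound the corresponding hypothesis is automatic, because a minimum of concave functions is concave. But $U$ is a *maximum* of concave functions, and it need not be concave. In particular cases the matter can be settled from explicit formulas. Such formulas, and the associated extremal distributions, are collected by Hürlimann [5] for moments up to order four. We have found no earlier proof of concavity for an arbitrary number of moments, and no criterion separating the concave cases from the others.

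The purpose of this paper is to give such criteria. We show that $U$ is concave whenever the first $m$ moments are known, for any $m$. For positive demand and real orders, concavity for all supports and data holds exactly when no gap between the known orders, including 0 and 1, exceeds one. Thus, given the mean and $E[X^\alpha]$, it holds exactly for $-1\le\alpha\le2$, and Scarf's model lies on the boundary. We also settle the case of central moments, and that of several power moments together with one smooth generalized moment.

Section 2 formulates the problem and Section 3 proves the criteria. Section 4 derives the best-case order quantities, and Section 5 contains final remarks.

## 2. Problem formulation

Let $V$ be a real linear space of smooth functions on an open interval $I$. We assume that $V$ has dimension $m+1\ge3$ and contains $1$ and $x$. The newsboy knows that $X\in[a,b]\subset I$, and he knows $E[f(X)]$ for every $f\in V$. We abbreviate this number to $Ef$ and write $\mu=E[X]$. Let $\mathcal F$ be the family of distributions consistent with these data, assumed non-empty. Put

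$$U(q)=\max_{F\in\mathcal F}E_F[\min(X,q)],\qquad S(q)=\mu-U(q)=\min_{F\in\mathcal F}E_F[(X-q)_+].$$

The best-case expected profit is $\bar\pi(q)=(p-s)[U(q)-(1-r)q]$, and its maximizers on $[a,b]$ are the best-case order quantities. We say that $V$ has the *concavity property* if $U$ is concave for every $[a,b]\subset I$ and all feasible data.

If $U$ is concave, then $\bar F=1-U'_+$ is the supremum of $\mathcal F$ in the increasing concave order [9]. The smallest best-case order quantity $\bar q^*$ is then the smallest $q$ with $\bar F(q)\ge r$ [6,7].

If $U$ is not concave, its least concave majorant is affine on some interval, touches $U$ at both ends, and exceeds $U$ in between. The slope there lies in $(0,1)$, because $U(q)$ and $q-U(q)$ are non-decreasing. Hence, for some $r\in(0,1)$, both ends are best-case order quantities while no quantity between them is.

This already happens for the symmetric demands on $[\mu-d,\mu+d]$ with variance $0<\sigma^2<d^2$ studied in [7]. For $Y=|X-\mu|$ and $0\le t\le\sigma$,

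$$E[(X-\mu-t)_+]=\tfrac12E[(Y-t)_+]\ge\frac{\sigma^2-t^2}{2(d+t)},$$

with equality when $Y\in\{t,d\}$. The right side is strictly concave in $t$, so $U$ is strictly convex on $[\mu,\mu+\sigma]$.

## 3. Theoretical background

Zeros are counted with multiplicity, and interpolation at repeated points is in the sense of Hermite. We use Descartes' rule for real exponents: a non-zero sum of powers of $x$ has at most as many positive zeros as its coefficients have sign changes [10, Part V].

### 3.1. Reduction to a single function

Except in Lemma 3 and Theorem 3, we assume:

**(A)** If $f\in V$ is not affine, then $f''$ has at most $m-2$ zeros in $I$.

By Rolle's theorem, a non-zero $f\in V$ then has at most $m$ zeros. So interpolation from $V$ at $m+1$ points is uniquely solvable.

A *node system* consists of $k\ge1$ left nodes and $l=m-k\ge1$ right nodes,

$$z_1\le\dots\le z_k<z_{k+1}\le\dots\le z_m,$$

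with no point occurring more than twice. Put $J=(z_k,z_{k+1})$. The system is *admissible* for $[a,b]$ if it lies in $[a,b]$ and every node in $(a,b)$ is double. It is *proper* if, in addition, neither $a$ nor $b$ is a double node. Proper systems exist for all $k$ and $l$.

Choose $u,v,\omega\in V$ as follows:

- $u$ interpolates $0$ at the left nodes and $x$ at the right nodes;
- $v$ interpolates $0$ at the left nodes and $1$ at the right nodes;
- $\omega$ vanishes at all nodes and is positive on $J$.

For $q\in J$ define

$$K(q)=\frac{u(q)-qv(q)}{\omega(q)},\qquad f_q=u-qv-K(q)\,\omega. \tag{1}$$

Thus $f_q\in V$ interpolates $(x-q)_+$ at the nodes and at $q$. Another choice of $u,v,\omega$ multiplies $K$ by a positive constant and adds an affine function, so it does not affect the concavity of $K$.

The first lemma is an argument of the classical Chebyshev–Markov type; cf. [8].

**Lemma 1.** *For an admissible node system and $q\in J$, we have $\omega\ge0$ on $[a,b]$, $0<f_q'(q)<1$, and*

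$$f_q(x)\le(x-q)_+\quad\text{for } x\in[a,b]. \tag{2}$$

**Proof.** The nodes are all the zeros of $\omega$, so $\omega$ does not change sign in $(a,b)$.

The function $f=f_q$ has $k+1$ zeros in $[a,q]$, and $f-(x-q)$ has $l+1$ zeros in $[q,b]$. In particular, $f$ is not affine. Rolle's theorem gives $\xi\in(z_k,q)$ and $\eta\in(q,z_{k+1})$ with $f'(\xi)=0$ and $f'(\eta)=1$. It also gives $k-1$ zeros of $f''$ in $[a,\xi)$ and $l-1$ zeros in $(\eta,b]$. By (A) there are no others. Hence $f''>0$ on $[\xi,\eta]$ and $0<f'(q)<1$.

A further zero of $f$ in $[a,q]$, or of $f-(x-q)$ in $[q,b]$, would give a further zero of $f''$. So $(x-q)_+-f$ is positive immediately on both sides of $q$ and has only double zeros in $(a,q)\cup(q,b)$. This proves (2). ∎

We need two facts about Chebyshev systems [8, Ch. II, Theorems 2.1 and 3.1]. Count an atom twice if it lies in $(a,b)$, and once if it is an endpoint. If the data lie on the boundary of the moment space, then $\mathcal F$ has one member. Otherwise, for every $t\in(a,b)$ there is a *canonical* distribution $F_t\in\mathcal F$ that has an atom $\lambda_t>0$ at $t$ and whose atoms have total count $m+1$ or $m+2$.

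**Lemma 2.** *If $K$ is concave on $J$ for every node system, then $V$ has the concavity property.*

**Proof.** We may assume that $\mathcal F$ has more than one member. Fix $t\in(a,b)$, and list the atoms of $F_t$ other than $t$ according to their counts. If the list has only $m-1$ entries, append $a$.

If no entry exceeds $t$, then $S(t)=0$ and the line $0$ supports $S$ at $t$. In this case put $f_t=0$. If no entry is below $t$, the line $\mu-q$ supports $S$ at $t$, and we put $f_t=x-t$.

Otherwise the list is an admissible node system with $t\in J$. By (2),

$$S(q)\ge Ef_q=Eu-qEv-K(q)E\omega\qquad(q\in J). \tag{3}$$

Equality holds at $q=t$, because $f_t=(x-t)_+$ on the support of $F_t$. Since $E\omega\ge0$, the right side of (3) is convex. Its tangent at $t$ therefore lies below $S$ near $t$.

Thus the continuous function $S$ has a local supporting line at every point of $(a,b)$. Such a function is convex. Indeed, if it exceeded one of its chords, there could be no local supporting line at the leftmost point where the excess is largest. ∎

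The converse does not require (A).

**Lemma 3.** *Consider a proper node system for which the elements of $V$ vanishing at the nodes are the multiples of one function $\omega$. Suppose that equally spaced points $q_1<q_2<q_3$ of $J$ satisfy $\omega(q_i)>0$, inequality (2), and*

$$K(q_1)+K(q_3)>2K(q_2). \tag{4}$$

*Then for every $\mu\in(z_1,z_m)$ there are data with mean $\mu$ for which $U$ is not concave.*

**Proof.** Let $G$ be a distribution on the nodes with mean $\mu$ and positive mass at each node. Move a small mass $\varepsilon$ from $z_1$ and $z_m$ to $q_2$, in the proportions that preserve the mean. Take the moments of the resulting distribution as the data. Then $E\omega=\varepsilon\omega(q_2)$.

Fix $q=q_i$. Perturb $G$ by varying its masses, the positions of its double nodes, and a signed mass $\lambda$ placed at $q$. These are $m+1$ parameters. The Jacobian of the moments with respect to them is non-singular at $G$, since only the zero element of $V$ vanishes at the nodes and at $q$. By the inverse function theorem, a perturbation of size $O(\varepsilon)$ matches the data.

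Integrating $\omega$ gives $\lambda\omega(q)+O(\varepsilon^2)=\varepsilon\omega(q_2)$. So $\lambda>0$ for small $\varepsilon$, and the perturbed measure belongs to $\mathcal F$. The integral of $(x-q)_+-f_q$ against it is $O(\varepsilon^2)$. Together with (2), this yields

$$S(q_i)=Eu-q_iEv-\varepsilon\,\omega(q_2)K(q_i)+O(\varepsilon^2),\qquad i=1,2,3.$$

By (4), $S(q_1)+S(q_3)<2S(q_2)$ for small $\varepsilon$. ∎

In particular, under (A) the concavity property fails as soon as $K$ is not concave on $J$ for one proper node system.

### 3.2. Power moments and one generalized moment

**Theorem 1.** *Let $V=\operatorname{span}\{1,x,\dots,x^{m-1},g\}$, where $g$ is smooth and $g^{(m)}>0$ on $I$. Then $V$ has the concavity property if and only if $(g^{(m)})^{-1/(m+1)}$ is concave on $I$. In particular, $U$ is concave whenever the data are the first $m$ moments.*

**Proof.** Condition (A) follows from Rolle's theorem. Take $u$ and $v$ to be polynomials of degree at most $m-1$. The derivative $v'$ has $k-1$ zeros in $[z_1,z_k]$ and $l-1$ zeros in $[z_{k+1},z_m]$, and hence no others. So $v$ increases on $J$, and its coefficient of $x^{m-1}$ is $(-1)^{l-1}C$ with $C>0$.

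Let $\Pi(x)=\prod_i(x-z_i)$. The polynomial $u-xv$ vanishes at the nodes, so it equals $(-1)^lC\,\Pi$. Let $D(x)=g[z_1,\dots,z_m,x]$ be the divided difference of $g$. It is positive, and $\Pi D$ is the error of polynomial interpolation of $g$ at the nodes. We may therefore take $\omega=(-1)^l\Pi D$, which gives

$$K=C/D. \tag{5}$$

Thus $K''(q)\le0$ if and only if $D(q)D''(q)\ge2D'(q)^2$.

We now use a device of Heinävaara [4]. For real $\tau$ put $g_\tau(x)=(x-\tau)^2g(x)$. Leibniz's rule gives

$$g_\tau[z_1,\dots,z_m,q,q,q]=\tfrac12(q-\tau)^2D''(q)+2(q-\tau)D'(q)+D(q). \tag{6}$$

Hence $K''(q)\le0$ if and only if (6) is non-negative for every $\tau$. Similarly, with $H=g^{(m)}$,

$$g_\tau^{(m+2)}(x)=(x-\tau)^2H''+2(m+2)(x-\tau)H'+(m+2)(m+1)H. \tag{7}$$

This is non-negative for every $\tau$ if and only if $(m+1)HH''\ge(m+2)H'^2$, that is, $(H^{-1/(m+1)})''\le0$.

The divided difference (6) is a value of (7) at a point of $[z_1,z_m]$, divided by $(m+2)!$. So if $H^{-1/(m+1)}$ is concave, every $K$ is concave and Lemma 2 applies. If it is not, then (7) is negative on some interval $[a,b]$ for some $\tau$. Any proper node system there has $K''>0$, and Lemma 3 applies. ∎

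A function $g$ is *matrix convex of order two* if $A\mapsto g(A)$ is convex, in the positive semidefinite order, on the Hermitian $2\times2$ matrices with spectrum in $I$. For $g\in C^4$ with $g''>0$, Hansen and Tomiyama [3, Theorem 2.3] proved that this is equivalent to the concavity of $(g'')^{-1/3}$. The case $m=2$ of Theorem 1 therefore reads as follows.

**Corollary 1.** *Let $g$ be smooth with $g''>0$. Then $\operatorname{span}\{1,x,g\}$ has the concavity property if and only if $g$ is matrix convex of order two.*

For example, the property holds for $g=-\log x$ and $g=x\log x$, and fails for $g=e^{x}$.

### 3.3. Moments of arbitrary orders

Now let $I=(0,\infty)$ and $V=\operatorname{span}\{x^{\alpha_0},\dots,x^{\alpha_m}\}$, where the real numbers $\alpha_0<\dots<\alpha_m$ include $0$ and $1$. We call the differences $\alpha_{j+1}-\alpha_j$ *gaps*. Condition (A) follows from Descartes' rule.

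Formula (5) is no longer available. Instead we continue $K$ analytically, setting $(\rho e^{i\theta})^\alpha=\rho^\alpha e^{i\alpha\theta}$ for $|\theta|\le\pi$. Two zero counts are needed.

**Lemma 4.** *Let $\beta_1<\dots<\beta_n$, $n\ge3$, have gaps at most 1, with at most one gap equal to 1. Let $f=\sum_j\gamma_jx^{\beta_j}\ne0$ have real coefficients. If $f(\rho e^{i\theta})=0$ for some $\rho>0$ and $0<\theta\le\pi$, then $f$ has at most $n-3$ positive zeros.*

**Proof.** After rescaling $x$, assume $\rho=1$. Consider the trigonometric spline (cf. [13])

$$\varphi(y)=\frac1\theta\sum_{\beta_j\le y}\gamma_j\sin\theta(y-\beta_j).$$

It is continuous and vanishes for $y\le\beta_1$. It also vanishes for $y\ge\beta_n$, because $\sum_j\gamma_je^{-i\theta\beta_j}=0$. As a distribution, $\varphi''+\theta^2\varphi$ is the sum of point masses $\gamma_j$ at $\beta_j$. Hence

$$f(x)=(\log^2x+\theta^2)\int x^y\varphi(y)\,dy\qquad(x>0).$$

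By Laguerre's extension of Descartes' rule [10, Part V], the integral has at most as many positive zeros as $\varphi$ has sign changes.

On each $[\beta_j,\beta_{j+1}]$, the function $\varphi$ is either zero or a sinusoid with simple zeros $\pi/\theta\ge1$ apart. Apart from one exceptional case, it therefore has the same sign pattern there as its chord. Its sign changes are then those of the $n-2$ numbers $\varphi(\beta_2),\dots,\varphi(\beta_{n-1})$.

The exception is a gap of length $1=\pi/\theta$ at both ends of which $\varphi$ vanishes. Inside this gap $\varphi$ has constant sign. One of its ends is among $\beta_2,\dots,\beta_{n-1}$, and we replace that zero entry by the value at the midpoint. In all cases there are at most $n-3$ sign changes. ∎

**Lemma 5.** *Suppose that all gaps of $\alpha_0,\dots,\alpha_m$ are less than 1, except possibly a gap from 0 to 1. Let $\rho>0$, and let $f\in V$ satisfy $f(\rho e^{i\pi})=0$. If $h=f/(x+\rho)$ has at least $m-2$ positive critical points, counted with multiplicity, then $h$ is constant.*

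**Proof.** Start from the exponents $\{0,1\}$ and add the others one at a time. First add those in $(0,1)$, then those above 1 in increasing order, and then those below 0 in decreasing order. This gives spaces $V_3\subset\dots\subset V_{m+1}=V$ with $\dim V_n=n$, and Lemma 4 applies to each.

Let $N_n$ consist of the elements of $V_n$ that vanish at $\rho e^{i\pi}$. This imposes two real conditions, so $\dim N_n\ge n-2$. By Lemma 4, a non-zero element of $N_n$ has at most $n-3$ positive zeros. Hence $\dim N_n=n-2$, and the Wronskian of a basis of $N_n$ has no positive zero.

Choose $\psi_0=x+\rho,\psi_1,\dots,\psi_{m-2}$ so that $\psi_0,\dots,\psi_j$ span $N_{j+3}$. If $m=2$, then $f$ is a multiple of $\psi_0$ and we are done. Otherwise put $h_j=(\psi_j/\psi_0)'$. The Wronskians

$$W(h_1,\dots,h_j)=\psi_0^{-j-1}\,W(\psi_0,\dots,\psi_j),\qquad j=1,\dots,m-2,$$

have no positive zeros. If all initial Wronskians of $n$ functions are zero-free on an interval, a non-trivial linear combination of them has at most $n-1$ zeros there [8, Ch. XI, Theorem 1.1]. Since $h'$ is a combination of $h_1,\dots,h_{m-2}$ with at least $m-2$ zeros, it vanishes identically. ∎

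**Theorem 2.** *The space $\operatorname{span}\{x^{\alpha_0},\dots,x^{\alpha_m}\}$, whose exponents include 0 and 1, has the concavity property on $(0,\infty)$ if and only if $\alpha_{j+1}-\alpha_j\le1$ for all $j$.*

**Proof.** We first record a symmetry. The map $f\mapsto f^*(x)=xf(1/x)$ replaces each exponent $\alpha$ by $1-\alpha$. It also replaces the nodes by their reciprocals, interchanging left and right. For the new system, the roles of $u,v,\omega$ are played by $x-v^*,\,1-u^*,\,\omega^*$. So $K(q)$ is replaced by $qK(1/q)$, which is concave if and only if $K$ is.

*Sufficiency.* Fix a node system. Normalize $u(q_0)=v(q_0)=0$ and $\omega(q_0)=1$ at some $q_0\in J$. Then $K$ depends continuously on the exponents. Contract the exponents above 1 slightly towards 1, and those below 0 slightly towards 0. Since concavity passes to limits, we may assume the hypothesis of Lemma 5. By the symmetry, we may also assume $\alpha_m-\alpha_{m-1}<1$.

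The function $\omega$ has $m$ positive zeros. So all its coefficients are non-zero, and by Lemma 4 it has no zero with $0<|\arg z|\le\pi$. Its positive zeros are also zeros of $u(z)-zv(z)$, with at least the same multiplicities. Consequently $K$ is holomorphic in $\mathbb C\setminus(-\infty,0]$ and continuous up to both sides of the cut. Moreover, $K(z)=O(1)$ at 0 and $K(z)=O(|z|)$ at infinity. Cauchy's formula on a keyhole contour gives

$$K''(q)=-\frac2\pi\int_0^\infty\frac{\operatorname{Im}K(\rho e^{i\pi})}{(q+\rho)^3}\,d\rho\qquad(q>0). \tag{8}$$

Suppose that $\kappa=K(\rho e^{i\pi})$ is real for some $\rho>0$. Then $f=u+\rho v-\kappa\omega$ belongs to $V$ and vanishes at $\rho e^{i\pi}$. The function $h=f/(x+\rho)$ interpolates 0 at the left nodes and 1 at the right nodes. It is thus non-constant and has at least $(k-1)+(l-1)=m-2$ positive critical points, contrary to Lemma 5. So the integrand in (8) has constant sign, and $K$ is either strictly convex or strictly concave on $(0,\infty)$.

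To decide which, choose $u$ and $v$ instead from $\operatorname{span}\{x^{\alpha_0},\dots,x^{\alpha_{m-1}}\}$. Then $v'$ has at most $m-1$ terms, with $k-1$ zeros in $[z_1,z_k]$ and $l-1$ zeros in $[z_{k+1},z_m]$. By Descartes' rule, all these terms are present and there are no other positive zeros. Hence $v'>0$ on $J$, and $v'$ has sign $(-1)^{l-1}$ near infinity.

Since $\alpha_{m-1}>\alpha_m-1\ge0$, the coefficient of $x^{\alpha_{m-1}}$ in $v$ also has sign $(-1)^{l-1}$. The coefficient of $x^{\alpha_m}$ in $\omega$ has sign $(-1)^l$. Therefore

$$K(q)\sim Cq^{1-(\alpha_m-\alpha_{m-1})}\quad(q\to\infty),\qquad C>0.$$

A convex function cannot tend to $+\infty$ sublinearly. So $K$ is concave, and Lemma 2 applies.

*Necessity.* Let $\Delta=\alpha_{j+1}-\alpha_j>1$. This gap lies above 1 or below 0, and by the symmetry we may assume $\alpha_j\ge1$. Take a proper node system with $k=j$ and $l=m-j$. Keep $b$ and the right nodes fixed. Multiply $a$ and the left nodes $y_1,\dots,y_k$ by $\varepsilon\downarrow0$.

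For $i\ge j$, let $R_i\in\operatorname{span}\{x^{\alpha_0},\dots,x^{\alpha_{j-1}}\}$ interpolate $x^{\alpha_i}$ at $y_1,\dots,y_k$. The functions

$$e_i^\varepsilon(x)=x^{\alpha_i}-\varepsilon^{\alpha_i}R_i(x/\varepsilon),\qquad i=j,\dots,m,$$

form a basis of the elements of $V$ that vanish at the scaled left nodes. Their coefficients converge to those of $x^{\alpha_i}$.

Interpolation at the right nodes from $\operatorname{span}\{x^{\alpha_{j+1}},\dots,x^{\alpha_m}\}$ is non-singular. So for small $\varepsilon$ we can choose $u_\varepsilon$, $v_\varepsilon$ and $\omega_\varepsilon-e_j^\varepsilon$ uniquely in $\operatorname{span}\{e^\varepsilon_{j+1},\dots,e^\varepsilon_m\}$. Then $u_\varepsilon,v_\varepsilon,\omega_\varepsilon$ converge coefficientwise to limits $u_0,v_0,\omega_0$.

Each of $\omega_0$ and $x-u_0$ has at most $l+1$ terms and has $l$ positive zeros. Hence $\omega_0=x^{\alpha_j}+\cdots$ is positive on $(0,z_{k+1})$, and the coefficients of $x-u_0$ alternate. In particular, $u_0=Cx^{\alpha_{j+1}}+\cdots$ with $C>0$, where the dots denote higher powers. Therefore

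$$K_0(q)=\frac{u_0(q)-qv_0(q)}{\omega_0(q)}\sim Cq^{\Delta}\qquad(q\downarrow0). \tag{9}$$

Since $\Delta>1$, inequality (4) holds for $K_0$ at the points $q_i=iq_1$, $i=1,2,3$, if $q_1$ is small. With these points fixed, it holds for $K_\varepsilon$ when $\varepsilon$ is small. Lemmas 1 and 3 complete the proof. ∎

The moments used in [7] are central. If an order is skipped, central moments carry different information from raw moments, and (A) can fail. The criterion is nevertheless the same.

**Theorem 3.** *Let the data be the mean and the central moments of integer orders $2\le\alpha_2<\dots<\alpha_m$. Then $U$ is concave for every bounded support and all feasible data if and only if these orders are $2,3,\dots,m$.*

**Proof.** Sufficiency is contained in Theorem 1. For necessity, put $\alpha_0=0$ and $\alpha_1=1$, and let $V=\operatorname{span}\{x^{\alpha_i}\}$ on $\mathbb R$. It suffices to find a non-concave example with mean 0, since a translation then makes the demand positive.

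Let $j\ge1$ be such that $\alpha_i=i$ for $i\le j$ and $\alpha_{j+1}\ge j+2$. Repeat the necessity construction of Theorem 2 with *negative* $y_1,\dots,y_k$ and positive right nodes. This is possible because the $R_i$ are now ordinary interpolation polynomials. Formula (9) is unchanged, and $0\in(z_1,z_m)$. To apply Lemma 3, it remains to verify (2) for $q=q_1,q_2,q_3$ and small $\varepsilon$.

The limit of $f_q^\varepsilon$ is

$$f=u_0-qv_0-K_0(q)\omega_0=-K_0(q)x^j+\cdots,$$

and $K_0(q)>0$ by (9). Put $k'=\min(j,2)$. By Descartes' rule, $f''$ has at most $k'+l-2$ positive zeros. Apply the proof of Lemma 1 to $f$ on $[0,b]$, with $k'$ copies of 0 as the left nodes. All zeros of $f''$ produced there are positive, so the argument remains valid. It shows that $f<0$ on $(0,q)$ and $0<f'(q)<1$. It also shows that $x-q-f\ge0$ on $[q,b]$, with no zeros beyond the prescribed ones.

Define polynomials $A_\varepsilon$ and $B_\varepsilon$ by

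$$-f_q^\varepsilon=(q-x)\prod_{i\le k}(x-z_i)\,A_\varepsilon,\qquad x-q-f_q^\varepsilon=(x-q)\prod_{i>k}(z_i-x)\,B_\varepsilon .$$

Both products over nodes are non-negative on $[a,b]$. By the preceding paragraph, the limits $A_0$ and $B_0$ are strictly positive on $[0,q]$ and $[q,b]$, respectively. Since $a\to0$, for small $\varepsilon$ we have $A_\varepsilon>0$ on $[a,q]$ and $B_\varepsilon>0$ on $[q,b]$. This is (2). ∎

For instance, knowing the mean, variance and kurtosis does not guarantee concavity, but also knowing the skewness does.

## 4. Best-case order quantities

In the concave cases, the supporting lines found in Lemma 2 identify the supremum of $\mathcal F$. For $t\in(a,b)$, let $F_t$, $\lambda_t$ and $f_t$ be as in the proof of that lemma. Regarding $F_t$ as a right-continuous cdf, put

$$\Phi(t)=F_t(t)-\lambda_tf_t'(t).$$

Thus $\Phi(t)$ is the mass of $F_t$ below $t$, plus the fraction $1-f_t'(t)$ of its atom at $t$.

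**Theorem 4.** *Suppose that the criterion of Theorem 1, 2 or 3 holds, and that $\mathcal F$ has more than one member. Then $\Phi$ is non-decreasing, and the supremum of $\mathcal F$ in the increasing concave order is $\bar F(q)=\Phi(q+)$ for $a\le q<b$. Moreover,*

$$\bar q^*=\inf\{t\in(a,b):\Phi(t)\ge r\},$$

*where the infimum of the empty set is $b$.*

**Proof.** Consider first the case in which (3) applies. Integration against $F_t$ gives

$$Ev=1-F_t(t)+\lambda_tv(t),\qquad E\omega=\lambda_t\omega(t).$$

Differentiating (1) gives $K'(t)\omega(t)=f_t'(t)-v(t)$. The supporting line of $S$ at $t$ therefore has slope

$$-Ev-K'(t)E\omega=\Phi(t)-1.$$

The same value is obtained directly when $f_t=0$ or $f_t=x-t$. Since $S$ is convex and $\bar F=1+S'_+$, we get $\bar F(t-)\le\Phi(t)\le\bar F(t)$. All the assertions follow. ∎

The quantity $\bar q^*$ can thus be found by bisection, with one canonical distribution computed per step. When the data are the first $m$ moments, (5) is constant and $f_t=(x-t)v$. In that case $\Phi(t)=1-Ev$, where $v$ is the polynomial of degree at most $m-1$ that interpolates 0 at the nodes below $t$ and 1 at those above.

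**Example.** The following case shows the effect of a skipped order. Let $X\in[0,1]$, $E[X]=1/2$ and $E[X^3]=1/4$, as for the uniform distribution. For $x,q\in[0,1]$,

$$\min(x,q)\le qx+\frac{x(1-x^2)}{1+q},$$

with equality at $x=0,q,1$. A distribution on these three points matches the data exactly when $q_-\le q\le q_+$, where $q_-=(\sqrt3-1)/2$ and $q_+=1/\sqrt2$. Its mass at 0 vanishes for $q=q_-$, and its mass at 1 vanishes for $q=q_+$. Hence

$$U(q)=\begin{cases}q, & q\le q_-,\\[2pt] \dfrac q2+\dfrac1{4(1+q)}, & q_-\le q\le q_+,\\[6pt] \dfrac12, & q\ge q_+.\end{cases}$$

The middle piece is strictly convex. The best-case order quantity jumps from $q_-\approx0.366$ to $q_+\approx0.707$ at $r\approx0.607$. Any solution of the fractile equation $1-U'(q)=r$ between these values is a local *minimum* of $\bar\pi$.

## 5. Final remarks

The positive results extend to non-compact support intervals in $I$, such as $(0,\infty)$, with the maximum in $U$ replaced by a supremum. By Richter's theorem [11], finitely many finite expectations can always be matched by a finitely supported distribution. So $U$ is the pointwise limit of the concave bounds for an increasing sequence of compact intervals.

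Since $S(q)$ is the smallest stop-loss premium with retention $q$, Theorems 1–3 also determine when that premium is convex in the retention for all supports and data.

Our criteria concern all supports and data at once. When a criterion fails, $U$ may still be concave for particular data, and we have not characterized those data. We also leave open the corresponding question for unimodal demands.

## References

[1] B. Das, A. Dhara, K. Natarajan, On the heavy-tail behavior of the distributionally robust newsvendor, Oper. Res. 69 (2021) 1077–1099.

[2] G. Gallego, I. Moon, The distribution free newsboy problem: review and extensions, J. Oper. Res. Soc. 44 (1993) 825–834.

[3] F. Hansen, J. Tomiyama, Differential analysis of matrix convex functions, Linear Algebra Appl. 420 (2007) 102–116.

[4] O. Heinävaara, Characterizing matrix monotonicity of fixed order on general sets, arXiv:1906.06155, 2019.

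[5] W. Hürlimann, Extremal moment methods and stochastic orders, Bol. Asoc. Mat. Venez. 15 (2008), nos. 1 and 2.

[6] J. Kamburowski, The distribution-free newsboy problem under the worst-case and best-case scenarios, European J. Oper. Res. 237 (2014) 106–112.

[7] J. Kamburowski, On the distribution-free newsboy problem with some non-skewed demands, Oper. Res. Lett. 43 (2015) 165–171.

[8] S. Karlin, W.J. Studden, Tchebycheff Systems: With Applications in Analysis and Statistics, Interscience, New York, 1966.

[9] A. Müller, M. Scarsini, Stochastic order relations and lattices of probability measures, SIAM J. Optim. 16 (2006) 1024–1043.

[10] G. Pólya, G. Szegő, Problems and Theorems in Analysis II, Springer, Berlin, 1976.

[11] H. Richter, Parameterfreie Abschätzung und Realisierung von Erwartungswerten, Bl. Dtsch. Ges. Versicherungsmath. 3 (1957) 147–162.

[12] H. Scarf, A min-max solution of an inventory problem, in: K.J. Arrow, S. Karlin, H. Scarf (Eds.), Studies in the Mathematical Theory of Inventory and Production, Stanford University Press, 1958, pp. 201–209.

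[13] I.J. Schoenberg, On trigonometric spline interpolation, J. Math. Mech. 13 (1964) 795–825.
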